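# A Short Proof of Linear Convergence of Gradient Projection for Nonconvex/Affine Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Teboulle proved that, under a scalable restricted isometry property, gradient projection solves a class of nonconvex/affine feasibility problems at a linear rate. We give a shorter proof, with the same constants, for both constant and backtracking stepsizes. The projection bounds a certain inner product from below, the stepsize condition bounds the same inner product from above, and comparing the two bounds gives the rate. No majorizing model or Taylor expansion of the objective is needed.

**Keywords:** Nonconvex affine feasibility, gradient projection, iterative hard thresholding, scalable restricted isometry, linear rate of convergence.

**AMS Subject Classification:** 90C26, 90C30

## 1 Introduction

Given a linear map $\mathcal A:\mathbb E\to\mathbb V$ between finite dimensional Euclidean spaces, a vector $\mathbf b\in\mathbb V$ and a closed, possibly nonconvex set $\mathcal C\subseteq\mathbb E$, we study the problem

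$$(NCF)\qquad \text{Find } \mathbf x\in\mathcal C \text{ with } \mathcal A\mathbf x=\mathbf b .$$

The main instances are the recovery of sparse vectors and of low rank matrices. Beck and Teboulle [1, Theorem 4.1] showed that if $\mathcal A$ is close enough to a multiple of an isometry on differences of points of $\mathcal C$, then gradient projection drives the residual to zero at a linear rate.

Results of this type go back to Garg and Khandekar [6] for sparse vectors, and to Meka, Jain and Dhillon [9] for low rank matrices. For general sets see also Blumensath [2], Golbabaee and Davies [7], and the monograph [8, Theorem 3.3]. These works share with [1] a majorization argument: the objective is expanded about the current iterate and bounded by a quadratic model, which the next iterate is shown to minimize. A more direct argument, due to Foucart [4] (see also [5, Chapter 6]), works with the error vectors alone. In the sparse case, however, it requires an isometry property of order $3s$, whereas the theorem of [1] assumes only order $2s$.

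In this note we show that the direct route does lead to the full theorem of [1]. We keep Foucart's first inequality and follow it with the stepsize condition, read as an arithmetic-geometric mean inequality for a possibly indefinite quadratic form.

Section 2 fixes the setting. Section 3 describes the method, proves the theorem, and compares the proof with the earlier ones. No outside result is used.

## 2 Problem Statement and Assumptions

### 2.1 The Feasibility Problem

The setting is that of [1]. Let $\varphi:\mathbb E\to\mathbb R_+$ be lower semi-continuous, with

$$\varphi(\mathbf 0)=0,\qquad \varphi(-\mathbf x)=\varphi(\mathbf x),\qquad \varphi(\mathbf x+\mathbf y)\le\varphi(\mathbf x)+\varphi(\mathbf y).$$

Examples are the number of nonzero entries of a vector, the rank of a matrix, and $\sum_j|x_j|^p$ for $0<p<1$. For $d>0$, the set $\mathcal C_d:=\{\mathbf x:\varphi(\mathbf x)\le d\}$ is nonempty and closed. We fix $s>0$ and take $\mathcal C=\mathcal C_s$. As in [1], we assume that (NCF) has a solution $\bar{\mathbf x}$, and we measure progress by

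$$f(\mathbf x):=\tfrac12\|\mathcal A\mathbf x-\mathbf b\|^2=\tfrac12\|\mathcal A(\mathbf x-\bar{\mathbf x})\|^2 .$$

### 2.2 The Scalable Restricted Isometry Property

**Definition 2.1** ([1])**.** SRIP$(d,\alpha)$ holds with constants $\nu,\mu>0$ if $\mu/\nu<\alpha$ and $\nu\|\mathbf z\|\le\|\mathcal A\mathbf z\|\le\mu\|\mathbf z\|$ for all $\mathbf z\in\mathcal C_d$.

For sparse vectors, such two-constant conditions also appear in [3, 10]. From now on, $\nu$ and $\mu$ are the constants for $d=2s$. Symmetry and subadditivity give $\mathcal C_s-\mathcal C_s\subseteq\mathcal C_{2s}$, so

$$\nu\|\mathbf x-\mathbf y\|\le\|\mathcal A(\mathbf x-\mathbf y)\|\le\mu\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal C_s. \tag{2.1}$$

We may assume $\nu\le\mu$, since otherwise $\mathcal C_s=\{\bar{\mathbf x}\}$ and there is nothing to prove.

## 3 Linear Convergence of Gradient Projection

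### 3.1 The Method and Its Stepsize Rules

Let $P_{\mathcal C_s}(\mathbf y)$ be the set of points of $\mathcal C_s$ nearest to $\mathbf y$. Starting from $\mathbf x_0\in\mathcal C_s$, the method picks any

$$(GP)\qquad \mathbf x_{k+1}\in P_{\mathcal C_s}\Big(\mathbf x_k-\frac1{T_k}\mathcal A^*(\mathcal A\mathbf x_k-\mathbf b)\Big),\qquad k=0,1,\dots$$

Both stepsize rules of [1] serve to enforce the condition

$$\|\mathcal A(\mathbf x_{k+1}-\mathbf x_k)\|^2\le T_k\|\mathbf x_{k+1}-\mathbf x_k\|^2. \tag{3.1}$$

We list each rule with its constant $\rho$.

- **Constant stepsize.** Take $T_k=\bar T\in[\mu^2,2\nu^2)$. Here $\rho:=\bar T/\nu^2$.
- **Backtracking.** Fix $\eta>1$ and start with $T_0\in(0,\mu^2)$. While (3.1) fails, multiply $T_k$ by $\eta$ and recompute $\mathbf x_{k+1}$. Then set $T_{k+1}=T_k$. Here $\rho:=\eta\mu^2/\nu^2$.

The choice of $\mathbf x_0$ and $T_0$ is discussed in Remark 3.3.

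**Proposition 3.1.** *Under either rule, every iteration terminates with (3.1) satisfied and $T_k\le\rho\nu^2$.*

*Proof.* By (2.1), condition (3.1) holds whenever $T_k\ge\mu^2$. This settles the constant rule. It also shows that backtracking multiplies $T_k$ by $\eta$ only when $T_k<\mu^2$. Hence the loop stops, and $T_k$ never exceeds $\eta\mu^2$. □

### 3.2 Rate of Convergence Analysis

**Theorem 3.1** ([1, Theorem 4.1])**.** *Assume SRIP$(2s,\sqrt2)$ for the constant rule, or SRIP$(2s,\sqrt2/\eta)$ for backtracking. Then $1\le\rho<2$ and*

$$f(\mathbf x_{k+1})\le(\rho-1)f(\mathbf x_k)\qquad\text{for all }k\ge0 .$$

*Consequently, $f(\mathbf x_{k+1})\le f(\mathbf x_k)\le(\rho-1)^kf(\mathbf x_0)$ for all $k\ge 0$, and $f(\mathbf x_k)\to0$.*

*Proof.* The bounds on $\rho$ are immediate from its definition and the assumption on $\mu/\nu$. Put

$$\mathbf u=\mathbf x_k-\bar{\mathbf x},\qquad \mathbf v=\mathbf x_{k+1}-\bar{\mathbf x},\qquad \mathcal M=\mathcal I-\tfrac1{T_k}\mathcal A^*\mathcal A .$$

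The point projected in (GP) is $\bar{\mathbf x}+\mathcal M\mathbf u$, and $\mathbf x_{k+1}$ is at least as near to it as $\bar{\mathbf x}$ is. This fact and (3.1) read, respectively,

$$\|\mathbf v-\mathcal M\mathbf u\|^2\le\|\mathcal M\mathbf u\|^2\qquad\text{and}\qquad\langle\mathbf v-\mathbf u,\mathcal M(\mathbf v-\mathbf u)\rangle\ge0 .$$

Since $\mathcal M$ is self-adjoint, they expand to the two halves of

$$\|\mathbf v\|^2\;\le\;2\langle\mathbf v,\mathcal M\mathbf u\rangle\;\le\;\langle\mathbf u,\mathcal M\mathbf u\rangle+\langle\mathbf v,\mathcal M\mathbf v\rangle . \tag{3.2}$$

The right side equals $\|\mathbf u\|^2+\|\mathbf v\|^2-(\|\mathcal A\mathbf u\|^2+\|\mathcal A\mathbf v\|^2)/T_k$. Cancelling $\|\mathbf v\|^2$, and then using $T_k\le\rho\nu^2$ and (2.1), we get

$$\|\mathcal A\mathbf u\|^2+\|\mathcal A\mathbf v\|^2\;\le\;T_k\|\mathbf u\|^2\;\le\;\rho\|\mathcal A\mathbf u\|^2 . \tag{3.3}$$

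That is, $f(\mathbf x_k)+f(\mathbf x_{k+1})\le\rho f(\mathbf x_k)$. □

The distance to the solution also contracts at every step. For a constant stepsize, the resulting rate is the noiseless, exact case of [7, Theorem 1].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\bar{\mathbf x}$ is the only solution of (NCF), and*

$$\|\mathbf x_{k+1}-\bar{\mathbf x}\|^2\le(\rho-1)\|\mathbf x_k-\bar{\mathbf x}\|^2\qquad\text{for all }k\ge0 .$$

*Proof.* By (2.1), $\mathcal A$ is injective on $\mathcal C_s$. By (2.1) and (3.3), $\nu^2(\|\mathbf u\|^2+\|\mathbf v\|^2)\le T_k\|\mathbf u\|^2\le\rho\nu^2\|\mathbf u\|^2$. □

We close by comparing the proof with its two predecessors and commenting on the initial data.

**Remark 3.1** (The majorization proof)**.** The shortest earlier proofs of this contraction that we know are those in [1] and, for the rank constraint, in [9]. Up to an additive constant, both introduce the model

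$$q_k(\mathbf x)=f(\mathbf x_k)+\langle\nabla f(\mathbf x_k),\mathbf x-\mathbf x_k\rangle+\tfrac{T_k}2\|\mathbf x-\mathbf x_k\|^2$$

and establish three separate facts about it:

1. $f(\mathbf x_{k+1})\le q_k(\mathbf x_{k+1})$, by a Taylor expansion and (3.1);
2. $\mathbf x_{k+1}$ minimizes $q_k$ over $\mathcal C_s$, by completing the square;
3. $q_k(\bar{\mathbf x})\le(\rho-1)f(\mathbf x_k)$, by rewriting the gradient term through values of $f$ and applying the lower isometry bound.

Our proof has the same inputs, namely the nearest point property, (3.1) and the lower isometry bound, and (3.3) is implicit in the older computations. What it saves is the model and the three computations involving it. With the origin placed at $\bar{\mathbf x}$, the gradient step is linear, the first two inputs share the term $2\langle\mathbf v,\mathcal M\mathbf u\rangle$, and they join into the single line (3.2).

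**Remark 3.2** (Foucart's proof)**.** For sparse vectors and $T_k=1$, the left half of (3.2) is the first step of Foucart's argument [4]. He continues with $\langle\mathbf v,\mathcal M\mathbf u\rangle\le\delta_{3s}\|\mathbf u\|\|\mathbf v\|$, where $\delta_{3s}$ is the restricted isometry constant of order $3s$, and obtains convergence when $\delta_{3s}<1/2$. That estimate involves the supports of $\bar{\mathbf x}$, $\mathbf x_k$ and $\mathbf x_{k+1}$ together. Our change is to use the right half of (3.2) in its place. It requires the quadratic form of $\mathcal M$ to be nonnegative only at $\mathbf v-\mathbf u$, from which $\bar{\mathbf x}$ has cancelled. This is why order $2s$ suffices, and why $\mathcal C_s$ needs no subspace structure.

**Remark 3.3** (Initial data)**.** The conditions $\mathbf x_0\in\mathcal C_s$ and $T_0\in(0,\mu^2)$ are the ones used in the analysis of [1], where they appear in the input of the backtracking algorithm and in Remark 4.1, respectively. Elsewhere that paper prints $\mathbf x_0\in\mathbb E$ and $T_0\in(0,\mu)$. The theorem is false under either of these readings. In both examples below, $\varphi=\|\cdot\|_0$, $s=1$ and $\mathbf b=\mathbf 0$.

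(a) Let $\mathbf e\in\mathbb R^5$ be the vector of ones and $\mathcal A=\mathcal I-\frac15\mathbf e\mathbf e^T$. Since $\|\mathcal A\mathbf z\|^2=\|\mathbf z\|^2-\frac15(\mathbf e^T\mathbf z)^2$, we may take $\nu^2=3/5$ and $\mu^2=\bar T=1$. For $\mathbf x_0=\mathbf e\notin\mathcal C_1$ we have $f(\mathbf x_0)=0$, while $\mathbf x_1$ is a coordinate vector and $f(\mathbf x_1)=2/5$.

(b) Let $\mathcal A=\frac1{10}\mathcal I$ on $\mathbb R^2$, $\mu=\nu=\frac1{10}$, $\eta=1.1$, $T_0=\frac1{20}\in(0,\mu)$ and $\mathbf x_0=(1,0)$. Then $f(\mathbf x_1)=0.64f(\mathbf x_0)$, while $\rho-1=0.1$.

With a constant stepsize and an arbitrary $\mathbf x_0\in\mathbb E$, one has $\mathbf x_1\in\mathcal C_s$, so Theorem 3.1 and Corollary 3.1 apply to the sequence started at $\mathbf x_1$.
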